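# Limits of Tree Architecture Search via Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Neural Tangent Kernel* (NTK) of an infinite ensemble of *soft trees* depends on the architecture only through its *profile*, the number of leaves at each depth. For trees with $L$ leaves, this reduces architecture search from about $2.483^L$ candidates to about $1.794^L$. In this paper, we show that the reduction cannot be improved. Given any arithmetic formula in the leaf counts, we construct a dataset of polynomial size on which ridge-less NTK regression evaluates that formula, for all architectures at once. Consequently, every profile of depth at least two has a noise-free task on which its test error is zero while that of its competitors is at least 99%. Under the Strong Exponential Time Hypothesis, no algorithm finds the best architecture in $(\nu-\varepsilon)^L$ times polynomial time, where $\nu=1.7941\ldots$ is the growth rate of the number of profiles. With a fixed ridge and an inverse-polynomial margin, the complexity on inputs of length $n$ falls to $n^{O(\log n)}$, which is optimal under the Exponential Time Hypothesis.

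## 1 Introduction

A *tree ensemble* requires its user to choose the shape of the weak learners. The usual method is to compare a few shapes on validation data. There are exponentially many shapes, so it is valuable to know which comparisons can be skipped.

For *soft trees*, whose splits are trained by a gradient method, the *Neural Tangent Kernel* (NTK) [12] gives a partial answer. Kanoh and Sugiyama derived the kernel for perfect binary trees [13] and then for arbitrary architectures [14]. They found that it is determined by the number of leaves at each depth, which we call the *profile*. They drew two conclusions for architecture search: architectures with a common profile are redundant, and, as their experiments suggest, very deep trees need not be explored.

It is natural to expect that much more can be skipped. The kernel is linear in the profile, deep leaves contribute exponentially little, and several ways of learning a linear combination of kernels are convex problems [15]. Kernel-based architecture search has been proposed [1] and examined empirically [17] for neural networks, but we know of no earlier lower bound for the search over tree architectures.

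In this paper, we determine the worst-case cost of this search. We prove three results.

- **Performance can be an arbitrary function of the profile.**

  A dataset of polynomial size makes the prediction equal any given formula in the leaf counts, up to exponentially small error (Theorem 2). With independent samples and noise-free labels, any chosen set of profiles can have test error zero while the others have error close to one (Theorem 3, Corollary 1). These results are unconditional.

- **Trying every profile is optimal, including the base of the exponent.**

  Enumeration examines about $1.794^L$ candidates under a leaf budget $L$, and about $2^{D^2/2}$ under a depth budget $D$. Improving either constant would refute the Strong Exponential Time Hypothesis (Theorem 4).

- **A ridge makes the search quasi-polynomial, and no faster.**

  With a ridge, trees of logarithmic depth suffice (Proposition 1). The resulting $n^{O(\log n)}$ algorithm is optimal under the Exponential Time Hypothesis (Theorem 5).

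## 2 Preliminary

We recall the model and its kernel, and then define the search problem.

### 2.1 Soft Trees

An architecture is a rooted tree in which each internal node has two children. A node with weight $\boldsymbol w$ sends the fraction $\sigma(\boldsymbol w^\top\boldsymbol x)$ of an input to the left and the remainder to the right. The tree outputs the resulting weighted average of its leaf values. An ensemble adds $M$ such outputs and divides by $\sqrt M$. All parameters start as independent standard Gaussians.

We use $\sigma(p)=\frac12\operatorname{erf}(\alpha p)+\frac12$ with an arbitrary fixed rational $\alpha>0$. Constants may depend on $\alpha$.

The root has depth $0$. Let $Q(d)$ and $I_d$ be the numbers of leaves and internal nodes at depth $d$. Then

$$
\sum_d 2^{-d}Q(d)=1,\qquad I_d=2^d-\sum_{j\le d}2^{d-j}Q(j).\tag{1}
$$

We write $\mathcal P(L,D)$ for the set of profiles $Q$ of trees with at most $L$ leaves and depth between $2$ and $D$. The stump is excluded because its kernel matrix can be singular.

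A *level sequence* is a sequence $(I_0,\dots,I_{h-1})$ of positive integers with $I_0=1$ and $I_d\le 2I_{d-1}$. Level sequences correspond bijectively to profiles, and the associated trees have depth $h$ and $1+\sum_d I_d$ leaves. The number $H_\mu$ of level sequences with sum $\mu$ satisfies [3, 7, 9]

$$
H_\mu\sim 0.1418\ldots\cdot\nu^{\mu+1},\qquad \nu=1.794147\ldots.\tag{2}
$$

In comparison, the number of non-isomorphic architectures grows at the rate $2.483\ldots$ [18].

### 2.2 Neural Tangent Kernel

All inputs are unit vectors. Put

$$
c=\frac{2\alpha^2}{1+2\alpha^2},\qquad \mathcal T(t)=\frac14+\frac{\arcsin(ct)}{2\pi},\qquad G_Q(z)=\sum_dQ(d)z^d.
$$

**Theorem 1** ([14]). *As $M\to\infty$, the NTK at initialization for two unit vectors with inner product $t$ converges in probability to*

$$
\Theta_Q(t)=\sum_dQ(d)\Big(d\,t\,\mathcal T'(t)\mathcal T(t)^{d-1}+\mathcal T(t)^d\Big)=\frac{\mathrm d}{\mathrm dt}\Big[t\,G_Q(\mathcal T(t))\Big].\tag{3}
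$$

Here we have used that the function $\dot{\mathcal T}$ of [14] equals $\mathcal T'$ on the unit sphere, as its closed form shows.

For a training set $S=\{(\boldsymbol x_i,y_i)\}_{i=1}^N$, let $\boldsymbol K=(\Theta_Q(\boldsymbol x_i^\top\boldsymbol x_j))_{ij}$ and $\boldsymbol k(\boldsymbol x)=(\Theta_Q(\boldsymbol x^\top\boldsymbol x_i))_i$. We study

$$
f^\lambda_{Q,S}(\boldsymbol x)=\boldsymbol k(\boldsymbol x)^\top(\boldsymbol K+\lambda N\boldsymbol I)^{-1}\boldsymbol y .
$$

The ridge-less predictor $f_{Q,S}=f^0_{Q,S}$ describes the infinite ensemble trained to convergence under the squared loss, with its initial output subtracted. In this case we merge repeated examples and require the remaining inputs to be distinct. The matrix $\boldsymbol K$ is then invertible by Lemma 1 in the Appendix.

### 2.3 Architecture Search

A *dataset* consists of rational unit vectors with labels in $\{-1,1\}$. A predictor $f$ is *correct* on $(\boldsymbol x,y)$ if $yf(\boldsymbol x)>0$, and has *margin* $\gamma$ there if $yf(\boldsymbol x)\ge\gamma$. For a fixed rational $\lambda\ge0$, we define the following problem.

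> **Search$(\lambda)$.** The input is a training set, a validation set, and integers $L\ge3$, $D\ge2$ and $1/\gamma$ written in unary. Output a profile in $\mathcal P(L,D)$ that is correct on at least as many validation points as any profile in $\mathcal P(L,D)$ classifies with margin $\gamma$.

We denote the input length by $n$. The margin makes the problem easier than exact maximization of validation accuracy, so our lower bounds apply to that problem too.

The *Exponential Time Hypothesis* (ETH) implies that 3-colorability of graphs with $m$ vertices cannot be decided in time $2^{o(m)}$ [11]. The *Strong Exponential Time Hypothesis* (SETH) [10] implies that, for every $\varepsilon>0$, satisfiability of CNF formulas $\varphi$ with $m$ variables cannot be decided in time $(2-\varepsilon)^m|\varphi|^{O(1)}$.

## 3 Theoretical Results

Section 3.1 gives the main construction. Sections 3.2 and 3.3 apply it to generalization and to search. All proofs are in the Appendix.

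### 3.1 Kernel Regression Evaluates Arbitrary Formulas

A *formula* $p$ is an expression built from $Q(1),\dots,Q(D)$ and rational constants by addition and multiplication. Its length in bits is $|p|$.

**Theorem 2.** *Given $L$, $D$, $b$ and a formula $p$, one can compute, in time polynomial in $L$, $D$, $b$ and $|p|$, a dataset $S$ and a rational unit vector $\boldsymbol x^*$ such that*

$$
|f_{Q,S}(\boldsymbol x^*)-p(Q)|\le2^{-b}\qquad\text{for every }Q\in\mathcal P(L,D).
$$

The proof uses the fact that the inverse of a matrix close to the identity is a sum over walks, while a formula is a sum over paths in a layered graph. The obstacle is that we choose only the inputs. Each matrix entry then mixes all the leaf counts, and walks that backtrack can overwhelm the intended paths.

We therefore represent each vertex by a group of inputs with a cyclic symmetry. On one Fourier mode, the interaction of two groups isolates a chosen Taylor coefficient of $\Theta_Q$, and all lower coefficients cancel exactly. The first $D$ nonconstant coefficients determine $Q$ linearly. Finally, two nearby inputs with opposite labels amplify the sum over paths to the required size.

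### 3.2 Generalization of Arbitrary Architectures

Theorem 2 chooses the training set and the test point separately. The same behavior occurs when both come from one distribution. The *test error* of $f$ is $\Pr[yf(\boldsymbol x)\le0]$.

**Theorem 3.** *Let $p$ be a formula with values in $\{-1,1\}$ on $\mathcal P(L,D)$, and let $1/\eta\ge2$ be an integer. In time polynomial in $L$, $D$, $|p|$ and $1/\eta$, one can compute a sample size $N$ and a finitely supported distribution with noise-free labels that have the following property. With probability at least $1-\eta$ over a sample $S$ of $N$ independent examples, simultaneously for all $Q\in\mathcal P(L,D)$, the test error of $f_{Q,S}$ is zero if $p(Q)=1$ and at least $1-\eta$ if $p(Q)=-1$.*

The indicator of one profile $Q^*$ is the short formula

$$
\prod_{d=1}^D\ \prod_{i\in\{0,\dots,L\}\setminus\{Q^*(d)\}}\frac{Q(d)-i}{Q^*(d)-i}.
$$

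Adding such indicators gives the following.

**Corollary 1.** *For every $\mathcal A\subseteq\mathcal P(L,D)$, there is a noise-free task on which, with probability at least $0.99$, the profiles in $\mathcal A$ have test error zero and all other profiles in $\mathcal P(L,D)$ have test error at least $0.99$. Its dimension, support size and sample size are polynomial in $L$, $D$ and $|\mathcal A|$.*

Thus no two profiles can be identified, and none can be discarded before seeing the data. For example, on some task the decision list of depth $100$ is perfect while those of depths $99$ and $101$ are almost always wrong. The kernel of a decision list converges as its depth grows [14], but the convergence of its predictions is not uniform over datasets.

### 3.3 Optimality of Exhaustive Search

An algorithm might still locate a good profile quickly by inspecting the data. The next theorem rules this out.

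**Theorem 4.** *Search$(0)$ can be solved in time $\min\{\nu^L,2^{D^2/2}\}\,n^{O(1)}$. It is NP-hard, and under SETH there is no $\varepsilon\in(0,1/2)$ for which it can be solved in time*

$$
(\nu-\varepsilon)^L\,n^{O(1)}\qquad\text{or}\qquad 2^{(1/2-\varepsilon)D^2}\,n^{O(1)}.
$$

*The lower bounds hold with one validation point and $\gamma=1/2$.*

The constants match because profiles can store truth assignments at asymptotically the full information rate, in a form that a short formula can decode.

## 4 Case Study: Ridge Regression

The datasets of Section 3 amplify very small differences between kernels. A ridge limits this amplification, and we now determine how much that helps.

### 4.1 Truncation of Deep Trees

To *truncate* a tree at depth $D_0$, turn its internal nodes at that depth into leaves.

**Proposition 1.** *There are constants $C'$ and $\varrho<1$ with the following property. If $Q'$ is the truncation of $Q$ at depth $D_0\ge2$, then for every dataset $S$, unit vector $\boldsymbol x$ and $\lambda>0$,*

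$$
|f^\lambda_{Q,S}(\boldsymbol x)-f^\lambda_{Q',S}(\boldsymbol x)|\le C'\varrho^{D_0}(\lambda^{-1}+\lambda^{-2}).
$$

The suggestion of [14] to ignore very deep trees is therefore valid for every dataset once a ridge is present.

### 4.2 Complexity of the Search

Truncation leaves $2^{O(\log^2(1/\gamma))}$ profiles. No algorithm does substantially better than trying them all.

**Theorem 5.** *Fix any rational $\lambda>0$. Search$(\lambda)$ can be solved in time $2^{O(\log^2(1/\gamma))}n^{O(1)}\le n^{O(\log n)}$. Under ETH, it cannot be solved in time $n^{o(\log n)}$.*

This lower bound uses a different construction from Theorem 2. Its linear systems have bounded condition number, and all its validation predictions have magnitude at least $1/n$. A polynomial-time search is thus excluded even for numerically stable instances.

## 5 Discussions

**Prescribed generalization curves.** The closest precedent for Theorem 3 that we know is by Chen et al. [5]. They prescribe the rises and falls of the risk of minimum-norm linear regression as features are added, by designing the distribution of each new feature. Here the kernels are given in advance, and one dataset of polynomial size controls exponentially many of them.

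**Hardness of kernel methods.** Backurs et al. [2] proved under SETH that one high-precision kernel regression needs nearly quadratic time. Our bounds concern the choice among kernels. We use several known ideas: the conversion of formulas to path sums [19], the relation between path sums and matrix inversion [6, 16], a binary encoding of level sequences like that of [8], and the grouping of variables in ETH reductions [4].

**Scope.** Our results concern infinite ensembles with the scaled error function, and worst-case data of growing dimension. The datasets of Section 3 have polynomial bit length but exponentially ill-conditioned kernel matrices. They do not contradict the benign behavior on benchmarks reported in [14]. They show that an explanation of that behavior must use properties of the data or regularization.

## 6 Conclusions

We have shown that equality of profiles is the only redundancy among the architectures of ridge-less infinite soft tree ensembles. Under SETH, enumerating the profiles also has the optimal exponential rate. A fixed ridge makes deep leaves negligible, and under ETH the remaining search has complexity $n^{\Theta(\log n)}$.

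## References

[1] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. *NeurIPS*, 2019.

[2] A. Backurs, P. Indyk, L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. *NeurIPS*, 2017.

[3] D. Boyd. The asymptotic number of solutions of a diophantine equation from coding theory. *J. Combin. Theory A*, 1975.

[4] J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *JCSS*, 2006.

[5] L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.

[6] S. Cook. A taxonomy of problems with fast parallel algorithms. *Information and Control*, 1985.

[7] C. Elsholtz, C. Heuberger, H. Prodinger. The number of Huffman codes, compact trees, and sums of unit fractions. *IEEE Trans. Inf. Theory*, 2013. arXiv:1108.5964.

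[8] S. Even, A. Lempel. Generation and enumeration of all solutions of the characteristic sum condition. *Information and Control*, 1972.

[9] P. Flajolet, H. Prodinger. Level number sequences for trees. *Discrete Mathematics*, 1987.

[10] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *JCSS*, 2001.

[11] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[12] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[13] R. Kanoh, M. Sugiyama. A neural tangent kernel perspective of infinite tree ensembles. *ICLR*, 2022. arXiv:2109.04983.

[14] R. Kanoh, M. Sugiyama. Analyzing tree architectures in ensembles via neural tangent kernel. arXiv:2205.12904, 2022.

[15] G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, M. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 2004.

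[16] D. Malioutov, J. Johnson, A. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 2006.

[17] J. Mok, B. Na, J.-H. Kim, D. Han, S. Yoon. Demystifying the neural tangent kernel from a practical perspective: Can it be trusted for neural architecture search without training? *CVPR*, 2022.

[18] R. Otter. The number of trees. *Annals of Mathematics*, 1948.

[19] L. Valiant. Completeness classes in algebra. *STOC*, 1979.

## A Proofs

### A.1 Properties of the Kernel

Write $\Theta_Q(t)=\sum_{k\ge0}a_kt^k$, and put

$$
\kappa=\Theta_Q(1)-\Theta_Q(0),\qquad\omega=\Theta_Q'(1).
$$

These quantities are linear in $Q$. We call real coefficients *efficient* if they have magnitude $2^{\mathrm{poly}}$ and can be computed to any requested number of bits in polynomial time.

**Lemma 1.** *Let $Q\in\mathcal P(L,D)$ and $c_0=c/40$.*

1. *We have $L^{-2}c_0^{k+1}\le a_k\le(k+1)c^k$. Hence $\Theta_Q$ and its first three derivatives are bounded on $[-1,1]$ by an integer constant $C$, and $c_0^2L^{-2}\le a_1\le\kappa\le\omega\le C$.*
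2. *On $\mathcal P(L,D)$, each of $Q(1),\dots,Q(D)$, $1$, $\kappa$ and $\omega$ equals a linear form in $a_1,\dots,a_D$ with efficient coefficients.*
3. *If $N$ unit vectors satisfy $1-\boldsymbol x_i^\top\boldsymbol x_j\ge\Delta$ for $i\ne j$, where $0<\Delta\le1$, then $\lambda_{\min}(\boldsymbol K)\ge(c_0\Delta^2/4)^N/(NL^2)$.*

*Proof.* (1) By (3), $G_Q(\mathcal T(t))=\sum_ka_kt^k/(k+1)$. This series has nonnegative coefficients, and its value at $t=1/c$ is $G_Q(1/2)=1$. This gives the upper bound.

Some child of the root is internal, so there is a leaf at a depth $d$ with $2\le d\le1+\log_2L$. Hence $G_Q(\mathcal T)$ dominates $4^{2-d}\mathcal T^2$, and therefore $L^{-2}\mathcal T^2$, coefficient by coefficient. For odd $k$, the $k$th coefficient of $\mathcal T$ is at least $c^k/(2\pi k^2)$. Using the degree pairs $(0,k)$ and $(1,k-1)$, the $k$th coefficient of $\mathcal T^2$ is at least $c^k/(4\pi^2(k+1)^2)\ge c_0^{k+1}$ for every $k$.

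(2) Since $\mathcal T(\sin(2\pi z)/c)=\frac14+z$ near $z=0$,

$$
G_Q(\tfrac14+z)-G_Q(\tfrac14)=\sum_{k\ge1}\frac{a_k}{k+1}\Big(\frac{\sin2\pi z}{c}\Big)^k .
$$

The left side has degree at most $D$. We may therefore truncate the right side at degree $D$, which leaves only $a_1,\dots,a_D$. Substituting $z=u-\frac14$ and reading the coefficient of $u^d$ gives the form for $Q(d)$. The other forms follow from (1) and (3).

(3) Entrywise powers of a Gram matrix are positive semidefinite. By part 1,

$$
\boldsymbol K\succeq L^{-2}(c_0/2)^N\big((1+\boldsymbol x_i^\top\boldsymbol x_j)^{N-1}\big)_{ij}.
$$

The last matrix is the Gram matrix of the tensors $\Phi_j=(1,\boldsymbol x_j)^{\otimes(N-1)}$. The tensor $\bigotimes_{j\ne i}(1,-\boldsymbol x_j)$ has squared norm $2^{N-1}$. It is orthogonal to $\Phi_j$ for $j\ne i$, and its inner product with $\Phi_i$ is at least $\Delta^{N-1}$. Thus $\|\sum_jw_j\Phi_j\|^2\ge(\Delta^2/2)^{N-1}w_i^2$. Averaging over $i$ proves the claim. ∎

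We will use two consequences of part 3. Suppose the training inputs are pairwise at least $2^{-\mathrm{poly}}$ apart, so that $\|\boldsymbol K^{-1}\|\le2^{\mathrm{poly}}$. First, predictions can be computed to $b$ bits in polynomial time. Second, we can replace all inputs by rational unit vectors of polynomial bit length while changing the predictions by at most $2^{-b}$, uniformly in $Q$. Such vectors are obtained by rounding in stereographic coordinates.

### A.2 Proof of Theorem 2

Put $z_k=a_k/\kappa\in[0,1]$ for $1\le k\le D$. A *program* is a simple directed graph with layers $0,\dots,r$, where $r\ge1$ and layer $0$ is a single vertex $s$. Every edge $e$ goes from one layer to the next and carries a rational $\beta_e\neq0$ and an index $k_e\in\{1,\dots,D\}$. Define

$$
R(z)=\sum_{\text{paths from }s\text{ to layer }r}\ \prod_{e\in\text{path}}\beta_ez_{k_e},\qquad P(Q)=\frac{a_1^2}{\kappa\omega}R(z).
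$$

We first convert the formula to a program, and then the program to a dataset.

**Lemma 2.** *Given $L,D,b,p$, one can compute in polynomial time a program with $|P(Q)-p(Q)|\le2^{-b}$ on $\mathcal P(L,D)$.*

*Proof.* Since $a_1^2/(\kappa\omega)\le1$, it suffices to make $R(z)$ approximate

$$
p(Q)\cdot(\omega/\kappa)\cdot z_1^{-2},\qquad\text{where }Q(d)=(Q(d)/\kappa)\cdot(1/\kappa)^{-1}.
$$

By Lemma 1, each of $Q(d)/\kappa$, $1/\kappa$, $\omega/\kappa$ and $1=\kappa/\kappa$ is a linear form in $z$ with efficient coefficients. The only divisions are by $z_1$ and $1/\kappa$. Both lie in $[1/\Lambda,\Lambda]$ for an integer $\Lambda=O(L^2)$. On this interval,

$$
\Big|\frac1w-\frac1\Lambda\sum_{j<m}(1-w/\Lambda)^j\Big|\le\Lambda(1-\Lambda^{-2})^m .
$$

By induction on the formula, $p$ and its gradient are bounded by $2^{\mathrm{poly}}$ on $[-1,L+1]^D$. A polynomial $m$ therefore gives a division-free formula in $z$ of polynomial size, with error at most $2^{-b-1}$.

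Following [19], represent products by series composition and sums by parallel composition. This expresses the formula as a path sum in a graph of polynomial size whose edges carry variables or constants. Subdivide edges, giving the added edges the label $1$, to make the graph simple and layered. Multiply each constant label by the linear form that equals $1$. Every edge $(v,v')$ now carries a linear form $\sum_k\beta_kz_k$.

Replace each vertex $v'\ne s$ by $D$ copies, and join every copy of $v$ to the $k$th copy of $v'$ with label $\beta_kz_k$. This preserves the path sum. Finally, round the coefficients to rationals and delete the zero edges. There are $2^{\mathrm{poly}}$ paths, each of polynomial length, so polynomial precision keeps the additional error below $2^{-b-1}$. ∎

The next lemma allows some test points to join the training set, as Theorem 3 will require.

**Lemma 3.** *Given $L,D,b,V$ and a program with $W$ vertices, one can compute in polynomial time a dataset $S_\emptyset$ of at most $4DW+3$ points and further examples $(\boldsymbol x_j^*,y_j^*)$ for $1\le j\le V$, with $y_j^*=(-1)^{j-1}$ and all inputs distinct, such that the following holds. For $J\subseteq\{1,\dots,V\}$, let $S_J=S_\emptyset\cup\{(\boldsymbol x_i^*,y_i^*):i\in J\}$. Then for all $Q\in\mathcal P(L,D)$ and $j\notin J$,*

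$$
|f_{Q,S_J}(\boldsymbol x^*_j)-y_j^*P(Q)|\le|1-P(Q)|\,\frac{|\sum_{i\in J}y_i^*|}{|J|+1}+2^{-b}.\tag{4}
$$

*Proof.* Let $\delta>0$ be small, and put $\tau=\delta^{1/D}$ and $\xi=\delta^{r+2}$. The notation $O^*(\cdot)$ hides a factor $2^{\mathrm{poly}}$, where the polynomial is in $L,D,V$ and the length of the program. This factor does not depend on $\delta$, $Q$ or $J$.

**Construction.** Choose a prime $q$ with $2D<q\le4D$, and let $\chi(g)=e^{2\pi\mathrm ig/q}$ for $g\in\mathbb Z_q$. For each edge $e$, let $\bar k_e$ be the inverse of $k_e$ modulo $q$. Choose $\zeta_e\in\mathbb C$ with $\zeta_e^{k_e}=-\delta\beta_e/q$, and set

$$
t_e(g)=2\operatorname{Re}\big(\zeta_e\,\chi(\bar k_eg)\big)=O^*(\tau).
$$

We take unit vectors $\boldsymbol x_{v,g}$ for all vertices $v$ and $g\in\mathbb Z_q$, together with one dummy unit vector if $qW$ is odd. We call these the *ordinary* points. We also take unit vectors $\boldsymbol x_1^*,\dots,\boldsymbol x_V^*,\boldsymbol u_0,\boldsymbol u_1$. All these vectors are pairwise orthogonal, except that

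$$
\begin{aligned}
\boldsymbol x_{v,g}^\top\boldsymbol x_{v',g'}&=t_e(g-g')&&\text{for each edge }e=(v,v'),\\
\boldsymbol x_{s,0}^\top\boldsymbol x_j^*&=y_j^*\delta&&\text{for each }j,\\
\boldsymbol x_{v,g}^\top\boldsymbol u_1&=-\delta\operatorname{Re}\chi(g)&&\text{for }v\text{ in layer }r.
\end{aligned}
$$

The prescribed Gram matrix is $\boldsymbol I+O^*(\tau)$. For small $\delta$ it is positive definite, and the columns of its square root realize it. The binomial series computes these columns efficiently.

The set $S_\emptyset$ consists of the ordinary points, with any labels $\pm1$ that sum to zero, and the two points

$$
\boldsymbol x_\pm=\sqrt{1-\xi^2}\,\boldsymbol u_0\pm\xi\boldsymbol u_1\quad\text{with labels }\pm1.
$$

**Change of basis.** Let $\phi$ be a feature map of $\Theta_Q$. The ridge-less predictor is the interpolant of minimum norm in feature space. Put

$$
\phi_0=\frac{\phi(\boldsymbol x_+)+\phi(\boldsymbol x_-)}2,\qquad\phi_1=\frac{\phi(\boldsymbol x_+)-\phi(\boldsymbol x_-)}{2\xi}.
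$$

The constraints at $\boldsymbol x_\pm$ are equivalent to $\langle f,\phi_0\rangle=0$ and $\langle f,\phi_1\rangle=1/\xi$. If $\boldsymbol x$ is an ordinary point or some $\boldsymbol x_j^*$, Taylor's theorem gives

$$
\langle\phi_0,\phi(\boldsymbol x)\rangle=a_0+O(\xi^2),\qquad\langle\phi_1,\phi(\boldsymbol x)\rangle=a_1\boldsymbol u_1^\top\boldsymbol x+O(\xi^2).
$$

Since $\boldsymbol x_+^\top\boldsymbol x_-=1-2\xi^2$, we also have

$$
\|\phi_0\|^2=\Theta_Q(1)+O(\xi^2),\qquad\|\phi_1\|^2=\omega+O(\xi^2),\qquad\langle\phi_0,\phi_1\rangle=0.
$$

List $\phi_1$ last. The Gram matrix of the constraints for $S_J$ is then

$$
\operatorname{diag}(\kappa\boldsymbol I+a_0\boldsymbol 1\boldsymbol 1^\top,\ \omega)+O^*(\tau),
$$

and its inverse has norm $O^*(1)$ by Lemma 1. For $j\notin J$, the inner products of the constraint vectors with $\phi(\boldsymbol x_j^*)$ form the vector $(a_0\boldsymbol 1,0)+O^*(\tau)$.

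Consider constraint values $(\boldsymbol w,0)$ with $\boldsymbol w\in\mathbb R^{N'}$ and $\|\boldsymbol w\|=O^*(1)$, where $N'=|S_J|-1\ge|J|+1$. At $\boldsymbol x_j^*$, their minimum-norm interpolant takes the value

$$
\frac{a_0\,\boldsymbol 1^\top\boldsymbol w}{\kappa+a_0N'}+O^*(\tau).\tag{5}
$$

**Contribution from the close pair.** Take $J=\emptyset$, and let $f^\circ$ be the minimum-norm interpolant of the values $(\boldsymbol 0,1/\xi)$. Let $\boldsymbol K_0$ be the kernel matrix of the ordinary points and $\boldsymbol u_0$. Index the following vectors by the same points:

$$
\boldsymbol m=(a_1\boldsymbol u_1^\top\boldsymbol x)_{\boldsymbol x},\qquad\boldsymbol k_j=a_0\boldsymbol 1+\big(\Theta_Q(y_j^*\delta)-a_0\big)\boldsymbol e_{s,0},
$$

where $\boldsymbol e_{s,0}$ is the coordinate vector of $\boldsymbol x_{s,0}$. The Gram matrix of the constraints is

$$
\begin{pmatrix}\boldsymbol K_0&\boldsymbol m\\ \boldsymbol m^\top&\omega\end{pmatrix}+O^*(\xi^2),
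$$

and their inner products with $\phi(\boldsymbol x_j^*)$ are exactly $(\boldsymbol k_j,0)$. Block inversion gives

$$
f^\circ(\boldsymbol x_j^*)=\frac{-\boldsymbol k_j^\top\boldsymbol K_0^{-1}\boldsymbol m}{\xi\,(\omega-\boldsymbol m^\top\boldsymbol K_0^{-1}\boldsymbol m)}+O^*(\xi),\qquad\boldsymbol m^\top\boldsymbol K_0^{-1}\boldsymbol m=O^*(\delta^2).\tag{6}
$$

**An invariant Fourier mode.** For a complex vector $\psi$ indexed by the vertices, let $\widehat\psi$ have the entry $\psi_v\chi(g)$ at $\boldsymbol x_{v,g}$, and the entry zero at $\boldsymbol u_0$ and the dummy. Constant blocks annihilate $\chi$, and the remaining blocks are circulant. Therefore we have the exact identity

$$
\boldsymbol K_0\widehat\psi=\widehat{(\kappa\boldsymbol I+\boldsymbol A)\psi}.
$$

Here $\boldsymbol A$ is Hermitian and is supported on pairs of adjacent vertices. For an edge $e=(v,v')$,

$$
A_{vv'}=\sum_{g\in\mathbb Z_q}\Theta_Q(t_e(g))\,\chi(-g).
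$$

Write $k=k_e$ and expand

$$
t_e(g)^m=\sum_{i=0}^m\binom mi\zeta_e^{\,i}\,\overline{\zeta_e}^{\,m-i}\,\chi\big(\bar k_e(2i-m)g\big).
$$

A term survives summation against $\chi(-g)$ only if $2i-m\equiv k\pmod q$. For $m\le k$ we have $|2i-m-k|\le2k<q$, so only $i=m=k$ survives. The terms with $m>k$ contribute at most $Cq(2|\zeta_e|)^{k+1}$ to $A_{vv'}$. Hence

$$
A_{vv'}=qa_k\zeta_e^k+O^*(\delta\tau)=-\delta\kappa\big(\beta_ez_{k_e}+O^*(\tau)\big).\tag{7}
$$

Let $\iota$ be the indicator of layer $r$, and expand

$$
(\kappa\boldsymbol I+\boldsymbol A)^{-1}\iota=\kappa^{-1}\sum_{m\ge0}(-\boldsymbol A/\kappa)^m\iota .
$$

At the vertex $s$, the terms with $m<r$ vanish. The term with $m=r$ is a sum over the directed paths of the program. Since $\|\boldsymbol A/\kappa\|=O^*(\delta)$, the later terms total $O^*(\delta^{r+1})$. By (7),

$$
\big[(\kappa\boldsymbol I+\boldsymbol A)^{-1}\iota\big]_s=\kappa^{-1}\delta^r\big(R(z)+O^*(\tau)\big).
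$$

Now $\boldsymbol m=-a_1\delta\operatorname{Re}\widehat\iota$, the matrix $\boldsymbol K_0$ is real, and every $\widehat\psi$ is orthogonal to $\boldsymbol 1$. It follows that

$$
\begin{aligned}
-\boldsymbol k_j^\top\boldsymbol K_0^{-1}\boldsymbol m
&=a_1\delta\big(\Theta_Q(y_j^*\delta)-a_0\big)\operatorname{Re}\big[(\kappa\boldsymbol I+\boldsymbol A)^{-1}\iota\big]_s\\
&=\delta^{r+2}\Big(y_j^*\frac{a_1^2}{\kappa}R(z)+O^*(\tau)\Big).
\end{aligned}
$$

Since $\xi=\delta^{r+2}$, equation (6) yields $f^\circ(\boldsymbol x_j^*)=y_j^*P(Q)+O^*(\tau)$.

**Contribution from the other labels.** The function $f_{Q,S_\emptyset}-f^\circ$ is the minimum-norm interpolant of values $(\boldsymbol w,0)$ with $\boldsymbol 1^\top\boldsymbol w=0$. By (5), for every $j$,

$$
f_{Q,S_\emptyset}(\boldsymbol x_j^*)=y_j^*P(Q)+O^*(\tau).
$$

Next, $f_{Q,S_J}-f_{Q,S_\emptyset}$ lies in the span of the features of $S_J$, so it is the minimum-norm interpolant of its values there. These values are zero on $S_\emptyset$ and $(1-P(Q))y_i^*+O^*(\tau)$ at $\boldsymbol x_i^*$ for $i\in J$. Applying (5) again proves (4) with $O^*(\tau)$ in place of $2^{-b}$.

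Choose $\delta=2^{-\mathrm{poly}}$ so that all smallness requirements hold and this error is at most $2^{-b-1}$. The inputs are separated by $\Delta=2\xi^2=2^{-\mathrm{poly}}$. Rounding them as in Section A.1 adds at most $2^{-b-1}$, uniformly in $Q$ and $J$. ∎

Theorem 2 follows from Lemmas 2 and 3 with precision $b+1$, $V=1$ and $J=\emptyset$. ∎

### A.3 Proof of Theorem 3

Apply Lemma 2 with $b=3$, and put $N_0=4DW+3$. Choose $N=O(N_0\eta^{-1}\log(N_0/\eta))$ such that

$$
N_0e^{-N\eta/(2N_0)}\le\eta/3,\qquad2e^{-N/512}+e^{-N/8}\le\eta/3.
$$

Apply Lemma 3 with $b=3$ and $V=2\lceil2N^2/\eta\rceil$. The bound $N_0$ does not depend on $V$, so these choices are not circular. The distribution draws uniformly from $S_\emptyset$ with probability $\eta/2$, and uniformly from the $V$ starred examples otherwise.

Each of the following events fails with probability at most $\eta/3$.

1. The sample contains all of $S_\emptyset$. This follows from a union bound.
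2. No starred example is drawn twice. The failure probability is at most $N^2/V$.
3. At least $N/4$ draws are starred, and the sum of their labels has absolute value at most $N/16$. This follows from Hoeffding's inequality, since the starred labels are balanced.

When all three occur, the sample is $S_J$ for a set $J$ with $|\sum_{i\in J}y_i^*|/(|J|+1)\le1/4$. For all $Q$ and $j\notin J$, equation (4) gives

$$
|f_{Q,S_J}(\boldsymbol x_j^*)-y_j^*p(Q)|\le\tfrac18+\tfrac{17}8\cdot\tfrac14+\tfrac18<1.
$$

Sampled points are interpolated. If $p(Q)=1$, every point of the support is therefore classified correctly. If $p(Q)=-1$, every unseen starred point is misclassified, and these points have mass at least $(1-\eta/2)(1-N/V)\ge1-\eta$. ∎

### A.4 Proof of Theorem 4

**Upper bound.** Enumerate the level sequences by depth-first search. By (2), there are $O(\nu^L)$ of them. Since $0\le I_d\le2^d$, there are also at most $\prod_{d=1}^{D-1}(2^d+1)=O(2^{D^2/2})$.

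For each profile, compute approximations $\tilde f$ of the validation predictions with error at most $\gamma/4$. Return the profile with the most points satisfying $y\tilde f\ge\gamma/2$. Every point with margin $\gamma$ is counted, and every counted point is classified correctly, so the output is valid.

**Reduction from satisfiability.** Let $\varphi$ be a CNF formula with $m$ variables. A *decoder* is a map from $\mathcal P(L,D)$ onto $\{0,1\}^m$ whose coordinates are given by formulas. Replace negation by $1-u$ and conjunction by multiplication, and express disjunction through these. This gives a formula

$$
p(Q)=2\varphi(\operatorname{decoder}(Q))-1.
$$

Apply Theorem 2 with $b=2$, and take $(\boldsymbol x^*,1)$ as the validation set. Profiles that decode to satisfying assignments have margin $3/4$, and all other profiles are wrong. Hence $\varphi$ is satisfiable exactly when the output of Search$(0)$ decodes to a satisfying assignment. It remains to construct two decoders.

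**Leaf budget.** Fix a constant $\mu\ge3$, and put

$$
\mu'=\lfloor\log_2H_\mu\rfloor,\qquad B=\lceil m/\mu'\rceil,\qquad L=\mu B+1,\qquad D=L-1.
$$

For $1\le i\le\mu B$, let $e_i(Q)\in\{0,1\}$ indicate whether $i$ is one of the partial sums $I_0+\dots+I_d$ with $d<D$. These sums are affine in $Q$ and lie in $\{1,\dots,L-1\}$. If $E_i$ is the Lagrange polynomial indicating $i$ on that set, then

$$
e_i(Q)=1-\prod_{d=0}^{D-1}\big(1-E_i(I_0+\dots+I_d)\big),
$$

which is a formula of polynomial size.

Every level sequence starts with $1$. A concatenation of $B$ level sequences, each with sum $\mu$, is therefore a level sequence, and its profile lies in $\mathcal P(L,D)$. For this profile, the $j$th group of $\mu$ bits $e_i$ records the partial sums of the $j$th sequence. Each group can thus independently take $H_\mu$ different patterns.

Fix a map $\{0,1\}^\mu\to\{0,1\}^{\mu'}$ that sends these patterns onto $\{0,1\}^{\mu'}$. Its coordinates have formulas of constant size. Applying it to each group and keeping the first $m$ bits gives a decoder of polynomial size. This proves NP-hardness.

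An algorithm with running time $(\nu-\varepsilon)^Ln^{O(1)}$ would now decide satisfiability in time

$$
\big((\nu-\varepsilon)^{\mu/\mu'}\big)^m|\varphi|^{O(1)}.
$$

By (2), $\mu'/\mu\to\log_2\nu$. The base is therefore less than $2$ for a sufficiently large constant $\mu$, contradicting SETH.

**Depth budget.** Put $L=2^D$ and $h=\lceil\log_2D\rceil$. Set $I_d=2^d$ for $d\le h$, and

$$
I_{h+j}=2^j(2^h-j)+\rho_j,\qquad0\le\rho_j<2^j,\qquad1\le j\le D-1-h.
$$

These numbers are positive, and $I_{h+j}<2^j(2^h-j+1)\le2I_{h+j-1}$. Every choice of the $\rho_j$ therefore gives a level sequence.

Decode an arbitrary profile by reading the lowest $j$ bits of $I_{h+j}$ for each $j$. This map is onto the strings of length $\binom{D-h}2$. By interpolation on $\{0,\dots,2^D\}$, each bit has a formula of size $2^{O(D)}$.

Take the least $D$ with $\binom{D-h}2\ge m$, and keep the first $m$ bits. Then $D^2/2=(1+o(1))m$, and the reduction takes time $2^{O(\sqrt m)}|\varphi|^{O(1)}$. An algorithm with running time $2^{(1/2-\varepsilon)D^2}n^{O(1)}$ would decide satisfiability in time $2^{(1-2\varepsilon+o(1))m}|\varphi|^{O(1)}$, again contradicting SETH. ∎

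### A.5 Proof of Proposition 1

Consider two ridge regressions with the same labels. Suppose their kernel values are bounded by $C$ and differ by at most $\eta$. Both inverse matrices have norm at most $1/(\lambda N)$. By the resolvent identity, they differ by at most $\eta N/(\lambda N)^2$. Since $\|\boldsymbol y\|=\sqrt N$, the predictions differ by at most

$$
\eta\,(\lambda^{-1}+C\lambda^{-2}).\tag{8}
$$

Choose $\varrho$ with $2\mathcal T(1)<\varrho<1$. There is a constant $C_1$ such that the factor multiplying $Q(d)$ in (3) has absolute value at most $C_12^{-d}\varrho^d$ on $[-1,1]$. The profiles $Q$ and $Q'$ agree for $d<D_0$, so (1) gives $|\Theta_Q-\Theta_{Q'}|\le2C_1\varrho^{D_0}$. Now apply (8). ∎

### A.6 Proof of Theorem 5

**Upper bound.** Choose $D_0=O(1+\log(1/\gamma))$, with $D_0\ge2$, so that the bound in Proposition 1 is at most $\gamma/4$. Run the enumeration of Section A.4 on $\mathcal P(L,\min\{D,D_0\})$. If a profile has margin $\gamma$ at a point, its truncation satisfies $y\tilde f\ge\gamma/2$ there. The output is therefore valid, and there are $2^{O(D_0^2)}$ candidates.

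For the lower bound, we first realize linear threshold tests on the profile with a margin.

**Lemma 4.** *Fix a rational $\lambda>0$. Suppose we are given $2^{O(D)}$ affine functions $\ell$ of $Q$, with half-integer coefficients of magnitude $2^{O(D)}$, such that $|\ell|\ge1/2$ on $\mathcal P(2^D,D)$. In time $2^{O(D)}$, one can compute a dataset $S$, rational unit vectors $\boldsymbol x_\ell$ and an integer $1/\gamma=2^{O(D)}$ such that*

$$
\operatorname{sign}(\ell(Q))\,f^\lambda_{Q,S}(\boldsymbol x_\ell)\ge\gamma\qquad\text{for all }\ell\text{ and all }Q\in\mathcal P(2^D,D).
$$

*Proof.* Fix a rational $h$ with $0<h<\mathcal T(1)-\frac14$. For $0\le j\le D$, let $t_j\in[0,1)$ satisfy $\mathcal T(t_j)=\frac14+jh/D$. The Lagrange basis polynomials for the nodes $\frac14+jh/D$ have rational coefficients of magnitude at most

$$
\frac{2^D}{(h/D)^D\,j!\,(D-j)!}\le(4e/h)^D.
$$

Interpolate $G_Q-G_Q(\frac14)$ at these nodes, and use (1) to make $\ell$ linear in $Q$. We obtain rationals $w_j$, independent of $Q$ and of magnitude $2^{O(D)}$, with

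$$
\ell(Q)=\sum_{j=1}^Dw_j\big(G_Q(\mathcal T(t_j))-G_Q(\tfrac14)\big)=\sum_{j=1}^Dw_j\int_0^1\big(\Theta_Q(ut_j)-a_0\big)\,\mathrm du.
$$

The second equality follows from (3).

Put $Z=4CD+4$ and $B_j=\lfloor Z|w_j|\rfloor$. Each integrand is increasing and takes values in $[0,C]$. Its sum over $u=i/B_j$ for $1\le i\le B_j$ is therefore within $2C$ of $Z|w_j|$ times its integral. Collect all nodes $it_j/B_j$, with labels $\operatorname{sign}(w_j)$, into a list $(s_i,y_i)$ of length $2^{O(D)}$. Then

$$
\operatorname{sign}(\ell(Q))\sum_iy_i\big(\Theta_Q(s_i)-a_0\big)\ge Z/2-2CD=2.\tag{9}
$$

For each $\ell$, take new orthonormal vectors $\boldsymbol x_\ell,\boldsymbol e_{\ell,1},\boldsymbol e_{\ell,2},\dots$. Create a block of training points

$$
s_i\boldsymbol x_\ell+\sqrt{1-s_i^2}\,\boldsymbol e_{\ell,i}\quad\text{with labels }y_i.
$$

Add a congruent copy of each block in new orthogonal coordinates, with opposite labels. Let $B=2^{O(D)}$ bound the block sizes. Pad the training set with pairs of new orthonormal vectors carrying opposite labels until $\lambda N\ge2C^2B^2$. We still have $N=2^{O(D)}$.

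The kernel matrix is $a_0\boldsymbol 1\boldsymbol 1^\top+\boldsymbol E$, where $\boldsymbol E$ is positive semidefinite and block diagonal with $\|\boldsymbol E\|\le CB$. The vector $(\boldsymbol E+\lambda N\boldsymbol I)^{-1}\boldsymbol y$ takes opposite values on paired blocks. Its entries sum to zero, so it equals $(\boldsymbol K+\lambda N\boldsymbol I)^{-1}\boldsymbol y$. Restricting to the block of $\ell$ and writing $\tilde{\boldsymbol k}=(\Theta_Q(s_i)-a_0)_i$, we obtain

$$
\lambda Nf^\lambda_{Q,S}(\boldsymbol x_\ell)=\tilde{\boldsymbol k}^\top\big(\boldsymbol I+\boldsymbol E_\ell/(\lambda N)\big)^{-1}\boldsymbol y_\ell .
$$

This differs from $\tilde{\boldsymbol k}^\top\boldsymbol y_\ell$ by at most $C^2B^2/(\lambda N)\le1/2$. By (9), the margin is at least $3/(2\lambda N)$. By (8), rounding the inputs to rational unit vectors with $O(D)$ bits per coordinate preserves the margin $\gamma=1/\lceil\lambda N\rceil$. ∎

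**Lower bound.** Take a graph, and add isolated vertices so that it has $g^2$ vertices with $g\ge2$. Divide them into $g$ groups of size $g$. Put $D=3g+1$ and $L=2^D$. A profile colors group $i$ by the ternary digits of $I_{2g+i}\bmod3^g$.

Every coloring arises in this way. Indeed, take $I_d=2^d$ for $d\le2g$, and choose each $I_{2g+i}$ freely in $[3^g,2\cdot3^g)$. The result is always a level sequence.

For each pair $i<j$, the integer

$$
U_{ij}(Q)=I_{2g+i}+2^DI_{2g+j}\in[0,4^D)
$$

is affine in $Q$ and determines the colors of both groups. Let $\Gamma_{ij}(U)\in\{0,1\}$ indicate that the coloring encoded by $U$ is proper on their union.

For each integer $0<u<4^D$ with $\Gamma_{ij}(u)\ne\Gamma_{ij}(u-1)$, take the affine function $\ell=U_{ij}-u+\frac12$. Apply Lemma 4 to all these functions, and give the validation point $\boldsymbol x_\ell$ the label $\Gamma_{ij}(u)-\Gamma_{ij}(u-1)$.

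Every validation prediction has magnitude at least $\gamma$, so Search$(\lambda)$ must maximize accuracy exactly. By telescoping, the number of correct points belonging to the pair $(i,j)$ is

$$
\Gamma_{ij}(U_{ij}(Q))-\Gamma_{ij}(0)+\#\{u:\Gamma_{ij}(u)<\Gamma_{ij}(u-1)\}.
$$

Only the first term depends on $Q$. The output therefore maximizes the number of properly colored pairs of groups, and it encodes a proper coloring whenever one exists.

The instance is constructed in time $2^{O(g)}$ and has length $n=2^{\Theta(g)}$. An algorithm with running time $n^{o(\log n)}$ would decide 3-colorability of graphs with $g^2$ vertices in time $2^{o(g^2)}$, contradicting ETH. ∎
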